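# The Limits of Inference from Partially Nominated Sets: Sharp Bounds on a Prevalence When Ties Depend on the Values

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial nomination sampling (PNS), a ranker declares some units in a set of size $m$ to be tied for the lowest rank, and one of them is measured. The ranking is called perfect if the tied units really are the smallest. This paper studies what perfectly ranked PNS data reveal about a prevalence $p=F(t)$ in a continuous population when the number of tied units may depend on the values in an unknown way. It is shown that two prevalences which produce the same distribution of the data differ by a factor smaller than $\rho=5.759\ldots$, the larger root of $\rho=1+e\log\rho$. No smaller constant is valid for all set sizes. The largest prevalence that can be confused with $p$ is found exactly when $mp\le0.567$, and its limit as $m\to\infty$ is found for every $p$ in terms of Chernoff information. An explicit estimator converges to within a factor $\sqrt\rho<2.4$ of the truth, which is optimal uniformly in $m$, whereas the existing moment and likelihood estimators can be wrong by a factor approaching $m$. Over classes of sufficiently small prevalences, the minimax mean squared error is determined up to a term of order $1/n$.

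## 1 Introduction

Many prevalence studies concern the lower tail of a variable that is expensive to measure. Osteoporosis, for example, is diagnosed from a low bone mineral density, and measuring that density requires a scan. A clinician can often tell cheaply which patients in a small group are most at risk, and nomination sampling uses this judgment to choose whom to scan.

Nomination sampling goes back to Willemain (1980). Estimation of the cumulative distribution function (CDF) under this design was studied by Boyles and Samaniego (1986) and Wells and Tiwari (1990). For ranked set sampling, asymptotic theory for the CDF was given by Huang (1997) and Dümbgen and Zamanzade (2020). Designs that allow ties were developed by Ozturk (2011) and Frey (2012), and Zamanzade and Wang (2018) used recorded ties to estimate a proportion.

Akbari Ghamsari, Zamanzade and Asadi (2021), henceforth AZA, introduced partial nomination sampling (PNS), in which several units may be tied for the lowest rank. They call the ranking perfect when every tied unit is smaller than every untied unit. Under this assumption they state that a moment-based (MB) and a maximum likelihood (ML) estimator of $F(t)$ are asymptotically normal.

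Their formula for the distribution of a measured unit is valid when, in addition, the number of tied units is independent of the values in the set. Perfect ranking does not imply this. Ties usually arise because values are close or fall in the same category, as in the tie models considered by Frey (2012) and in the data analysis of AZA. We therefore ask how much any method can achieve under perfect ranking alone.

Let $U_m(p)$ be the supremum of the prevalences that can produce the same distribution of the data as the prevalence $p$, over all continuous populations and perfect rankers. We prove that

$$\sup_{m\ge2,\ 0<p<1}\frac{U_m(p)}p=\rho=5.759\ldots,\qquad \rho=1+e\log\rho .$$

We also find $\lim_m U_m(p)$ for every $p$, and show that $U_m(p)=1-(1-mp)^{1/m}$ whenever $mp\le0.567$. The ambiguity persists when the data follow the independent-tie model exactly. If all tie sizes have positive probability and the prevalence is small enough, we determine the whole set of prevalences compatible with such data.

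The question is analogous to that of dependent competing risks, where Tsiatis (1975) showed non-identifiability and Peterson (1976) gave sharp bounds. It belongs to the theory of partial identification (Manski, 2003), in which Haile and Tamer (2003) bound a CDF through order statistics. To our knowledge, no corresponding bounds have been obtained for nomination with ties.

In Section 2, the design is described and illustrated. In Section 3, the bounds are derived and matching examples are constructed. In Section 4, estimators are compared with the resulting lower bounds. Section 5 gives a numerical illustration, and Section 6 contains concluding remarks.

## 2 Sampling design set up

Fix a set size $m\ge2$ and a threshold $t$. All population CDFs are assumed continuous. We treat nomination of minima; maxima follow by changing signs. One observation is obtained as follows.

1. Draw $m$ independent units from $F$, with ordered values $X_{(1)}<\dots<X_{(m)}$.
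2. Declare a tie size $R$, where $R=r$ has conditional probability $w_r(X_{(1)},\dots,X_{(m)})$, for $r=1,\dots,m$.
3. Choose one of $X_{(1)},\dots,X_{(R)}$ uniformly at random, and record its value $Y$ together with $R$.

The measurable probability vector $w=(w_1,\dots,w_m)$ is called the *tie rule*, and it is unknown. The ranker need not see the values: $w$ is simply the conditional law of the declared tie size given them. Every tie rule gives perfect ranking in the sense of AZA. The sample consists of $n$ independent copies $(R_i,Y_i)$ of $(R,Y)$, whose law is denoted by $Q_{F,w}$. By *stratum $r$* we mean the unnormalized measure $\mathbb P(R=r,\,Y\in\cdot\,)$.

Let $K$ be the number of units in the set that are at most $t$. It is binomial with parameters $m$ and $p=F(t)$, and $\mathbb E_p$ denotes expectation under this law. Then

$$\mathbb P(Y\le t\mid X_{(1)},\dots,X_{(m)},R)=\frac{\min(K,R)}R. \tag{1}$$

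For $k=1,\dots,m$, define

$$\ell_k(p)=\mathbb E_p\min(K,k),\qquad u_k(p)=\mathbb E_p\big[\max(K,k)\,\mathbb I(K\ge1)\big].$$

Both functions are continuous and strictly increasing on $[0,1]$. We have $\ell_1(p)=1-(1-p)^m$ and $u_1(p)=mp$, and

$$\ell_k'(p)=m\,\mathbb P\{\mathrm{Bin}(m-1,p)\le k-1\}. \tag{2}$$

If $w$ is a constant vector $\lambda$, then (1) gives $\mathbb P(Y\le t\mid R=r)=B_r(p)$, where $B_r=\ell_r/r$. This is the formula used by AZA. Let $\hat\lambda_r$ be the fraction of observations with $R_i=r$, let $\hat\pi_r$ be the fraction with $R_i=r$ and $Y_i\le t$, and put $\hat\pi=\sum_r\hat\pi_r$. Their estimator $F_{mb}(t)$ solves $\sum_r\hat\lambda_rB_r(x)=\hat\pi$, and $F_{ml}(t)$ maximizes

$$\sum_r\big[\hat\pi_r\log B_r(x)+(\hat\lambda_r-\hat\pi_r)\log\{1-B_r(x)\}\big].$$

As an example of a nonconstant rule, suppose that a clinician sorts patients correctly into the two categories $X\le t$ and $X>t$, and ties everyone in the lowest category present. Then

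$$R=K\ \text{ if }K\ge1,\qquad R=m\ \text{ if }K=0. \tag{3}$$

This ranking is perfect, yet $\mathbb P(Y\le t\mid R=1)=1$ for every $p\in(0,1)$.

We call $p,p'\in(0,1)$ *confusable* at set size $m$ if there are pairs $(F,w)$ and $(G,w')$ with

$$F(t)=p,\qquad G(t)=p',\qquad Q_{F,w}=Q_{G,w'}.$$

No sample size separates two such pairs. The quantity $U_m(p)$ is the supremum of the values confusable with $p$.

## 3 Bounds on the CDF using PNS

### 3.1 Moment-based bounds

Consider the observable moments

$$T_k=\mathbb E\big[\max(R,k)\,\mathbb I(Y\le t)\big],\qquad k=1,\dots,m.$$

The weight $R$ in $T_1$ is the inverse selection probability within the tied group, as in Horvitz and Thompson (1952).

**Theorem 1.** *For every $(F,w)$ with $F(t)=p$, we have $\ell_k(p)\le T_k\le u_k(p)$ for all $k$. Hence confusable values $p\le p'$ satisfy*

$$\ell_k(p')\le u_k(p),\qquad k=1,\dots,m. \tag{4}$$

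*Conversely, if $p\le p'$ satisfy (4), then any two populations with these prevalences admit tie rules under which $(R,\mathbb I(Y\le t))$ has the same law.*

*Proof.* By (1), $T_k$ is the expectation of $\max(R,k)\min(K,R)/R$, which vanishes if $K=0$. Let $K\ge1$. If $R\le k$, the expression equals $k\min(K/R,1)$ and lies between $\min(K,k)$ and $k$. If $R\ge k$, it equals $\min(K,R)$ and lies between $\min(K,k)$ and $K$. This proves the bounds and (4).

Next, (4) is equivalent to

$$\kappa(1-p)^m\le\mathbb E_p(K-\kappa)^++\mathbb E_{p'}(\kappa-K)^+\qquad\text{for all real }\kappa. \tag{5}$$

Indeed, at $\kappa=1,\dots,m$ this is a rearrangement of (4), and for $\kappa\le0$ it is trivial. Both sides are linear between consecutive integers, and for $\kappa\ge m$ the right side has the larger slope.

For the converse we use a separation argument, a standard device in partial identification (Beresteanu, Molchanov and Molinari, 2011). Consider rules that declare $R=m$ with probability $v(K)$ and $R=1$ otherwise, where $v(0)=1$. Under such a rule $R=1$ implies $Y\le t$. The law of $(R,\mathbb I(Y\le t))$ is therefore determined by the point $(\mathbb E_pv(K),\mathbb E_p[Kv(K)])$. As $v$ varies, these points form a compact convex set $Z_p$.

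If $Z_p$ and $Z_{p'}$ were disjoint, strict separation would give a function $h(k)=\alpha+\beta k$ such that

$$\alpha(1-p)^m-\mathbb E_p[h(K)^-;K\ge1]>\alpha(1-p')^m+\mathbb E_{p'}[h(K)^+;K\ge1].$$

Since $p\le p'$, this forces $\alpha>0$, and the inequality becomes

$$\alpha(1-p)^m>\mathbb E_ph(K)^-+\mathbb E_{p'}h(K)^+.$$

If $\beta\ge0$, the right side is at least $\alpha$, which is impossible. If $\beta<0$, the inequality contradicts (5) at $\kappa=\alpha/|\beta|$. Thus the two sets intersect. ∎

Condition (4) therefore settles, for every $m$, which prevalences can be confused when only tie sizes and disease indicators are used. These are the data on which $F_{mb}(t)$ and $F_{ml}(t)$ depend.

To draw out its consequences, write

$$D(s\|p)=s\log\frac sp+(1-s)\log\frac{1-s}{1-p},\qquad C(p,p')=\min_s\max\{D(s\|p),D(s\|p')\}.$$

The function $C$ is the Chernoff (1952) information between two Bernoulli laws. For $p<p'$, the minimum is attained at the unique $s\in(p,p')$ at which the two divergences are equal. Let $\rho=5.759\ldots$ be the root of $\rho=1+e\log\rho$ in $(e,\infty)$.

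**Theorem 2.** *Let $0<p<p'<1$.*

*(a) If (4) holds for some $m$, then $p'<\rho p$.*

*(b) If $C(p,p')>-\log(1-p)$, then (4) fails for all sufficiently large $m$.*

*Proof.* (a) Suppose that $p'\ge\rho p$. By monotonicity, (4) and (5) also hold with $p'$ replaced by $\rho p<1$. Take $\kappa=emp$. We bound both terms in (5) using $z^+\le e^{\theta z}/(e\theta)$, which is valid for $\theta>0$.

On $[0,1/\rho]$, the function $\log\{1+(e-1)x\}-\log(1-x)$ has derivative

$$\frac e{\{1+(e-1)x\}(1-x)}\le e.$$

Hence $\{1+(e-1)p\}e^{-ep}\le1-p$, and the choice $\theta=1$ gives

$$\mathbb E_p(K-\kappa)^+\le e^{-1}\big[\{1+(e-1)p\}e^{-ep}\big]^m\le e^{-1}(1-p)^m.$$

Now take $\theta=\log(\rho/e)$, and put $c=e\theta=\rho-1-e>2$. Since $1-(c+1)p\le(1-p)(1-cp)\le(1-p)e^{-cp}$,

$$\mathbb E_{\rho p}(\kappa-K)^+\le c^{-1}\big[e^{cp}\{1-(c+1)p\}\big]^m\le c^{-1}(1-p)^m.$$

Thus (5) gives $emp\le e^{-1}+c^{-1}<1$, so that $x=mp<1/e$. The case $k=1$ of (4) gives $1-x\le(1-\rho p)^m\le e^{-\rho x}$. Therefore $\rho x\le-\log(1-x)<2x$, a contradiction.

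(b) Let $s$ attain the minimum defining $C(p,p')$, and take $\kappa=sm$. The binomial Chernoff bounds show that $\mathbb P_p(K\ge sm)$ and $\mathbb P_{p'}(K\le sm)$ are at most $e^{-mC(p,p')}$. Hence (5) implies $s(1-p)^m\le2e^{-mC(p,p')}$, which fails for large $m$. ∎

### 3.2 Sharpness for large sets

The preceding bounds use only whether $Y\le t$. The next theorem shows that, for large sets, the full measurements do not improve the threshold in Theorem 2(b).

The idea is to let two populations agree on a lower range of probability almost $p$. They then need to be treated differently only on sets with no unit in that range, which have probability about $(1-p)^m$. Below the Chernoff threshold, there are enough other sets to cancel this difference exactly.

**Theorem 3.** *Let $0<p<p'<1$ and $C(p,p')<-\log(1-p)$. There are CDFs $F$ and $G$ with piecewise constant densities, $F(t)=p$ and $G(t)=p'$, such that for every sufficiently large $m$ some tie rules $w,w'$ give $Q_{F,w}=Q_{G,w'}$.*

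*Proof.* Choose $s\in(0,1)$ such that both $D(s\|p)$ and $D(s\|p')$ are smaller than $-\log(1-p)$. Put $r=\lfloor sm\rfloor$, and take $m$ large enough that $r\ge3$. By translation we may take $t=3$. Let $I_j=(j-1,j]$. For a small $\varepsilon>0$, put $d=p'-p+\varepsilon$ and define the two densities as follows.

| | $I_1$ | $I_2$ | $I_3$ | $I_4$ | $I_5$ |
|---|---|---|---|---|---|
| $f$ | $\varepsilon$ | $p-2\varepsilon$ | $\varepsilon$ | $d$ | $1-p'-\varepsilon$ |
| $g$ | $\varepsilon$ | $p-2\varepsilon$ | $d$ | $\varepsilon$ | $1-p'-\varepsilon$ |

Then $F(3)=p$ and $G(3)=p'$. Also $F\le G$, with equality outside $(2,4)$. Put $a=F(2)=p-\varepsilon$.

*A preliminary rule.* In both populations, declare $R=1$ if $X_{(1)}\le2$, and $R=r$ otherwise. Stratum 1 is then the same in both. Under $F$, stratum $r$ has density $(m/r)f(y)\Phi(F(y))$ for $y>2$, where

$$\Phi(u)=\sum_{j=0}^{r-1}\binom{m-1}j(u-a)^j(1-u)^{m-1-j},\qquad a\le u\le1.$$

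The same formula holds for $G$. The value $\Phi(u)$ is the probability that $m-1$ uniform variables all exceed $a$ and at most $r-1$ of them lie below $u$. So $\Phi$ is nonincreasing and at most $(1-a)^{m-1}$.

Let $\Delta$ be the density of stratum $r$ under $F$ minus that under $G$. It follows that

$$\Delta=0\ \text{ outside }I_3\cup I_4,\qquad\Delta\ge0\ \text{ on }I_4,\qquad|\Delta|\le\eta:=m(1-a)^{m-1}.$$

*Four events.* Each of the following events requires exactly one unit in $I_1$, and places the remaining units as stated.

- $E_1$: $r-2$ units in $I_2\cup I_3$, one in $I_4$, and $m-r$ above 4.
- $E_2$: $r-1$ units in $I_2\cup I_3$, and $m-r$ above 3.
- $E_3$: $r-2$ units in $I_2$, one in $I_3$, and $m-r$ above 3.
- $E_4$: $r-1$ units in $I_2$, and $m-r$ above 2.

Each of $\mathbb P_G(E_1)$, $\mathbb P_G(E_2)$, $\mathbb P_F(E_3)$ and $\mathbb P_F(E_4)=\mathbb P_G(E_4)$ is at least

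$$\binom mr\varepsilon^2(x-2\varepsilon)^r(1-x-\varepsilon)^{m-r},$$

with $x=p'$ for the first two and $x=p$ for the last two. By Stirling's formula, $m^{-1}$ times the logarithm of this expression tends to $-D(s\|x)$ when $m\to\infty$ and then $\varepsilon\to0$. In the same limit, $m^{-1}\log\eta\to\log(1-p)$. We can therefore fix $\varepsilon$ and $\gamma>0$ such that all four probabilities are at least $e^{\gamma m}\eta$ for large $m$.

*Cancelling the difference.* The preliminary rule declares $R=1$ on all four events. We now switch some of these declarations to $R=r$. Conditionally on any one of the events, the groups of units in the different listed ranges are independent, and each group is an i.i.d. sample from the population restricted to its range.

1. Under $G$, switch on $E_1$ with probability $r\Delta(X_{(r)})/\mathbb P_G(E_1)$. Here $X_{(r)}$ is uniform on $I_4$, and it is measured with probability $1/r$. So stratum $r$ gains the density $\Delta$ on $I_4$ and a constant density on each of $I_1,I_2,I_3$. The total switched mass is at most $r\eta$. In particular, the constant $c$ gained on $I_3$ is at most $r\eta$.

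2. Under $G$, switch on $E_2$ with a constant probability, chosen so that stratum $r$ gains the further density $\eta$ on $I_3$. The fraction of the switched mass that falls in $I_3$ is $\frac{r-1}r\cdot\frac d{p'-\varepsilon}\ge d/2$. So the switched mass is at most $2\eta/d$.

3. Under $F$, switch on $E_3$ with probability $r\phi(X_{(r)})/\mathbb P_F(E_3)$, where $\phi=c+\eta-\Delta$ on $I_3$. We have $0\le\phi\le(r+2)\eta$. Stratum $r$ gains the density $\phi$ on $I_3$ and constant densities on $I_1$ and $I_2$. The switched mass is at most $r(r+2)\eta$.

4. In the population with the smaller total switched mass, switch on $E_4$ with a constant probability that makes the two totals equal. Call the common total $M$.

Where events overlap, the switching probabilities are added. All of them are $O(m^2e^{-\gamma m})$, so they define valid tie rules for large $m$.

On each of the four events, $X_{(1)}$ is uniform on $I_1$ and independent of $X_{(r)}$. Hence stratum 1 loses the density $M$ on $I_1$ in both populations, and it is still the same in both.

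In stratum $r$, both densities equal $M/r$ on $I_1$. They agree on $I_3$ and $I_4$ by steps 1–3, and they are unchanged and equal on $I_5$. On $I_2$ both are constant. These constants agree because the stratum has total mass $(1-a)^m+M$ in both populations. No other tie size occurs, so the two laws of $(R,Y)$ are equal. ∎

**Theorem 4.** *For all $m\ge2$ and $0<p<1$, we have $U_m(p)\le\rho p$, and $\rho$ is the smallest constant with this property. Moreover, $U_m(p)\to U(p)$ as $m\to\infty$. For $p\ge1/2$ the limit is $U(p)=1$, and for $p<1/2$ it is the unique solution in $(p,1)$ of*

$$C\big(p,U(p)\big)=-\log(1-p).$$

*Proof.* The bound follows from Theorems 1 and 2(a).

As $p'$ increases from $p$ to 1, the point $s$ at which $D(s\|p)=D(s\|p')$ increases continuously and strictly from $p$ to 1. Thus $C(p,p')=D(s\|p)$ increases continuously and strictly from 0 to $-\log p$. This upper limit exceeds $-\log(1-p)$ exactly when $p<1/2$.

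Theorem 3 now gives $\liminf U_m(p)\ge U(p)$. If (4) fails at $p'$, it fails at every larger value. So Theorem 2(b) gives $\limsup U_m(p)\le U(p)$.

Finally, fix $c\in(e,\rho)$. For fixed $\sigma,z>0$,

$$\lim_{p\to0}\frac{D(\sigma p\|zp)}{-\log(1-p)}=\sigma\log\frac\sigma z-\sigma+z.$$

For $z=1$, this limit is below 1 whenever $\sigma<e$. For $z=c$ and $\sigma=e$, it equals $c-e\log c<1$. Taking $\sigma$ slightly below $e$ shows that $C(p,cp)<-\log(1-p)$ for small $p$. By Theorem 3, such a $p$ is confusable with $cp$ for all large $m$. ∎

For example, $U(1/5)=4/5$, because $D(\frac12\|\frac15)=D(\frac12\|\frac45)=-\log\frac45$.

### 3.3 Sharpness in the lower tail

In applications both $m$ and $p$ are usually small. In that range the first inequality in (4) is exact, even for the full data.

**Theorem 5.** *Let $m\ge2$ and $0<mp\le0.567$, and put $p'=1-(1-mp)^{1/m}$. For every $F$ with $F(t)=p$, there are $G,w,w'$ with $G(t)=p'$ and $Q_{F,w}=Q_{G,w'}$. Consequently,*

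$$U_m(p)=1-(1-mp)^{1/m}.$$

*Proof.* Theorem 1 with $k=1$ gives $U_m(p)\le p'$. Put $x=mp$, $A=(1-p)^{m-1}$ and $A'=(1-p')^{m-1}$. Then $A'\ge1-x$ and

$$A\ge\exp\Big\{-\frac{(m-1)x}{m-x}\Big\}\ge e^{-x}\ge x.$$

Hence $1-A\le A'$.

Define $G(y)=1-\{1-mF(y)\}^{1/m}$ for $y\le t$, so that $dF=(1-G)^{m-1}dG$ there. Above $t$, give $G$ the same conditional distribution as $F$.

Under $F$, declare $R=1$ if $K=1$, and $R=m$ otherwise. On $(-\infty,t]$, strata 1 and $m$ are then $mA\,dF$ and $(1-A)\,dF$.

Under $G$, declare $R=m$ if $K=0$ and $R=1$ if $K\ge2$. If $K=1$, declare $R=m$ with probability $\theta(X_{(1)})$ and $R=1$ otherwise, where

$$\theta(y)=\frac{1-A}{A'}\{1-G(y)\}^{m-1}\in[0,1].$$

On $(-\infty,t]$, stratum $m$ is $A'\theta\,dG=(1-A)\,dF$, and stratum 1 is

$$m(1-G)^{m-1}dG-mA'\theta\,dG=mA\,dF.$$

Above $t$, only stratum $m$ has mass in either model. It is a multiple of the common conditional distribution, and the multiples agree because both laws have total mass one. ∎

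One might hope to avoid this difficulty by checking that the data fit the independent-tie model. The next theorem shows that, far enough into the tail, even an exact fit excludes no prevalence beyond those excluded by $T_1$.

**Theorem 6.** *Fix $m\ge2$ and a probability vector $\lambda$ with all $\lambda_r>0$. There is $p_0=p_0(m,\lambda)>0$ with the following property. If $0<p=G(t)\le p_0$ and $T=\sum_r\lambda_r\ell_r(p)$, then*

$$\big\{F(t):Q_{F,w}=Q_{G,\lambda}\text{ for some }w\big\}=\big[\,T/m,\ 1-(1-T)^{1/m}\,\big].$$

*Proof.* Take $p_0<1/(2m)$. Since $T=T_1$ under $Q_{G,\lambda}$, Theorem 1 shows that the left side is contained in the right side.

For the reverse inclusion we may assume that $G$ is uniform on $(0,1)$ and $t=p$. The general case follows by applying the strictly increasing quantile function of $G$ to all units. Below, all $O(\cdot)$ bounds are uniform, with constants depending only on $m$.

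For $\theta\in[0,1]$, put $\psi(u)=\theta mu+(1-\theta)\ell_1(u)$. Define $F$ on $[0,p]$ by

$$\psi(F(y))=\sum_r\lambda_r\ell_r(y), \tag{6}$$

and spread its remaining mass uniformly over $(p,1)$. As $\theta$ varies, $F(p)$ covers the stated interval. Differentiating (6) and using (2) gives $f=1+O(p)$ on $(0,p]$. Hence $F(p)=p+O(p^2)$.

Start with the following rule. If $K\le1$, use $w=\lambda$. If $K\ge2$, declare $R=m$ with probability $\theta$, and $R=1$ otherwise. Let $\Delta_r$ denote the density of stratum $r$ under $(G,\lambda)$ minus its density under $F$ and the current rule. Initially,

$$\Delta_r(y)=O(p)\quad(y\le p),\qquad\Delta_r(y)=O\big(p^2(1-y)^{m-r}\big)\quad(y>p). \tag{7}$$

The first bound holds because both densities are $m\lambda_r/r+O(p)$ on $(0,p]$. For the second, condition on $K=k$ and $R=r$. In both models the units above $p$ are then i.i.d. uniform, so $Y$ has the same conditional density on $(p,1)$. That density is $O((1-y)^{m-r})$, because at least $m-r$ units must exceed $Y$. Finally, the probabilities $\mathbb P(K=k,R=r)$ in the two models differ by $O(p^2)$.

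We remove the errors by *corrections*. A correction in stratum $r<m$ adds a function $v$, supported on $\{K\le1\}$, to $w_r$ and subtracts it from $w_m$. It affects only strata $r$ and $m$, and it changes their densities by $O(\sup|v|)$. For each $r<m$, make the following three corrections in order, updating $\Delta_r$ after each.

1. On $\{K=1\}$, take
$$v=\frac{r\Delta_r(X_{(1)})}{mf(X_{(1)})\{1-F(p)\}^{m-1}}=O(p).$$
This makes $\Delta_r$ zero on $(0,p]$. The function $v$ does not depend on the units above $p$, and $\mathbb P(K=1)=O(p)$. So the second bound in (7) remains true in every stratum.

2. Consider the event that $K=0$ and exactly $r-1$ units lie in $J=(p,1/2]$. On this event, $X_{(r)}$ has unnormalized density
$$\chi(y)=\frac{m!}{(r-1)!\,(m-r)!}\{F(1/2)-F(p)\}^{r-1}f(y)\{1-F(y)\}^{m-r},\qquad y>1/2.$$
This is at least a positive constant times $(1-y)^{m-r}$. On the event, take $v=r\Delta_r(X_{(r)})/\chi(X_{(r)})=O(p^2)$. This makes $\Delta_r$ zero on $(1/2,1)$ and leaves it $O(p^2)$ on $J$.

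3. Let $E$ be the event that $K=0$ and exactly $r$ units lie in $J$. Its probability is bounded away from zero. Put $\phi=|J|\Delta_r/\mathbb P(E)$ on $J$, and let $\bar\phi$ be the average of $\phi$ over $J$. On $E$, take
$$v=\sum_{i=1}^r\phi(X_{(i)})-(r-1)\bar\phi=O(p^2).$$
Given that a randomly chosen one of these $r$ units equals $y$, the mean of $v$ is $\phi(y)$. So the correction adds exactly $\Delta_r$ to stratum $r$ on $J$, and nothing elsewhere.

Strata $1,\dots,m-1$ now agree. For $y\le p$, let $K_y$ count the units that are at most $y$. If $K_y\le1$, then $\min(K_y,R)=K_y$ whatever the rule is. If $K_y\ge2$, the rule has not been corrected. By (1) and (6),

$$\mathbb E[R\,\mathbb I(Y\le y)]=\mathbb E\min(K_y,R)=\psi(F(y))=\sum_r\lambda_r\ell_r(y).$$

This is also its value under $(G,\lambda)$, so $\Delta_m=0$ almost everywhere on $(0,p]$. On $(p,1)$ we have $\Delta_m=O(p^2)$, and its integral is zero because both laws have mass one.

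For the last correction, put

$$\xi=\frac{m(1-p)\Delta_m}{(m-1)\,\mathbb P(K=1)}=O(p)\qquad\text{on }(p,1).$$

On $\{K=1\}$, add $\sum_{i=2}^m\xi(X_{(i)})$ to $w_m$ and subtract it from $w_1$. This sum has conditional mean zero given $X_{(1)}$. Hence stratum 1 is unchanged, and so is stratum $m$ on $(0,p]$. On $(p,1)$, stratum $m$ gains the density

$$\mathbb P(K=1)\,\frac{m-1}m\,\frac{\xi}{1-p}=\Delta_m.$$

All strata now agree. The corrections preserve $\sum_rw_r=1$, and together they are $O(p)$, uniformly in $\theta$. Since $\min_r\lambda_r>0$, the result is a valid tie rule when $p_0$ is small enough. ∎

## 4 Comparisons

### 4.1 Asymptotic comparison

Each $u_k$ maps $[0,1]$ onto $[0,m]$, so we may define

$$\hat T_k=\frac1n\sum_{i=1}^n\max(R_i,k)\,\mathbb I(Y_i\le t),\qquad\hat L=\max_{1\le k\le m}u_k^{-1}(\hat T_k).$$

**Theorem 7.** *Let $p=F(t)\in(0,1)$ denote the true prevalence.*

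*(a) For every $m$, $F$ and $w$, the estimator $\sqrt\rho\,\hat L$ converges almost surely to a point of $[p/\sqrt\rho,\ \sqrt\rho\,p]$.*

*(b) Let $1\le c<\sqrt\rho$. For every sufficiently large $m$, there are two pairs $(F,w)$ such that, for every $n$ and every estimator $\hat p$, at least one of them gives $\mathbb P(p/c\le\hat p\le cp)\le1/2$.*

*(c) Under rule (3), almost surely all limit points of $F_{mb}(t)$ and $F_{ml}(t)$ lie in $[\pi(1-\pi)^{m-1},\pi]$, where $\pi=1-(1-p)^m$. For fixed $m$, both endpoints are $mp+O(p^2)$ as $p\to0$.*

*Proof.* (a) By the strong law, $\hat L\to L=\max_ku_k^{-1}(T_k)$. Theorem 1 gives $0<L\le p$ and $\ell_k(p)\le T_k\le u_k(L)$ for all $k$. Thus the pair $(L,p)$ satisfies (4), and Theorem 2(a) gives $p<\rho L$.

(b) By the proof of Theorem 4, there are $p_1,p_2$ with $p_2>c^2p_1$ that are confusable for all large $m$. The intervals $[p_j/c,cp_j]$, $j=1,2$, are disjoint. The estimator has the same law in both models, so one of the intervals has probability at most $1/2$.

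(c) Almost surely $\hat\pi\to\pi$, so we may assume that $0<\hat\pi<1$. Under (3), $\hat\lambda_r=\hat\pi_r$ for all $r<m$. By (2), $B_r$ is concave, with $B_r(0)=0$, $B_r(1)=1$ and $B_r'(0)=m/r$. It follows that

$$x\le B_r(x)\le mx,\qquad(1-x)^{m-1}\le\frac{xB_r'(x)}{B_r(x)}\le1.$$

Also, $B_m(x)=x$.

For $x=F_{mb}(t)$, these bounds give $x\le\hat\pi\le x\{1+(m-1)\hat\pi\}\le x(1-\hat\pi)^{-(m-1)}$.

For $x=F_{ml}(t)$, the maximum is interior, and the likelihood equation is

$$\sum_r\hat\pi_r\frac{xB_r'(x)}{B_r(x)}=(1-\hat\pi)\frac x{1-x}.$$

The left side is at most $\hat\pi$, which gives $x\le\hat\pi$. It is at least $\hat\pi(1-x)^{m-1}$, which then gives $x\ge\hat\pi(1-\hat\pi)^{m-1}$. Letting $n\to\infty$ completes the proof. ∎

Thus $\sqrt\rho=2.3998\ldots$ is the best multiplicative guarantee that holds for all set sizes. The MB and ML estimators have no guarantee better than $m$.

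### 4.2 Finite sample size comparison

The multiplier $\sqrt\rho$ protects against the worst set size and prevalence. When the prevalence is known to be small, the estimator $\hat T_1/m$ needs only a small adjustment.

**Theorem 8.** *Let $m\ge2$, and let $b\in(0,1)$ satisfy $1-(1-b)^m\le0.567$. Put*

$$\delta=b-\frac{1-(1-b)^m}m.$$

*Then, for every $n$,*

$$\frac{\delta^2}4\ \le\ \inf_{\hat p}\ \sup_{(F,w):\,F(t)\le b}\mathbb E\{\hat p-F(t)\}^2\ \le\ \frac{\delta^2}4+\frac bn,$$

*where the infimum is over all estimators based on the full sample. The estimator $\hat T_1/m+\delta/2$ satisfies the upper bound.*

*Proof.* By Theorem 5, $b-\delta$ and $b$ are confusable. For every real $z$, the average of $(z-b+\delta)^2$ and $(z-b)^2$ is at least $\delta^2/4$. This gives the lower bound.

The function $x-\ell_1(x)/m$ is increasing, so Theorem 1 gives $0\le F(t)-T_1/m\le\delta$. The stated estimator therefore has absolute bias at most $\delta/2$. The variable $R\,\mathbb I(Y\le t)/m$ lies in $[0,1]$ and has mean at most $b$, so its variance is at most $b$. ∎

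For fixed $m$, $\delta=(m-1)b^2/2+O(b^3)$. The unavoidable error in the lower tail is thus of second order in the prevalence, while the error in Theorem 7(c) is of first order.

## 5 Numerical illustration

AZA report an osteoporosis prevalence of $p=0.061$ in their reference population. We evaluate the preceding formulas at this value, with $m=5$ and perfect ranking.

By Theorems 1 and 5, the smallest and largest prevalences confusable with $0.061$ are $0.0540$ and $0.0702$. Under rule (3), the MB estimator converges to $0.162$, far outside this range. Under the same rule $\hat T_1/m$ is unbiased, because $R\ge K$.

Now suppose that the ties are independent of the values, with $\lambda=(0.4,0.2,0.2,0.1,0.1)$, which is scenario A of AZA. Then $\hat T_1/m$ has mean $0.0581$ and variance

$$\frac1{nm^2}\Big\{\sum_rr\lambda_r\ell_r(p)-T_1^2\Big\}=\frac{0.0241}n,$$

compared with $0.0573/n$ under simple random sampling. At $n=100$, its relative efficiency in mean squared error is $2.3$, and the efficiency stays above one until $n$ is about 4000. In this example, protection against value-dependent ties is compatible with a substantial saving in measurements.

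## 6 Concluding remarks

Perfect ranking alone does not allow consistent estimation of a prevalence from PNS data, but it does determine the prevalence within the sharp universal factor $\rho$. The asymptotic theory of AZA applies when tie sizes are independent of the values. By Theorem 6, that independence cannot be confirmed from the sample.

The factor $\rho$ is approached with large sets and specially constructed tie rules. For the small sets used in practice, Theorems 5, 6 and 8 are the relevant statements. We have not determined $U_m(p)$ for fixed $m$ when $mp>0.567$. In that range, (4) is exact for indicator data and gives an upper bound for the full data. Finding the exact value there, and an explicit $p_0$ in Theorem 6, remain open problems.
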